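\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\bb}{\mathbf b}
\newcommand{\bs}{\mathbf s}
\newcommand{\ff}{\mathbf f}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\spr}{spr}

\begin{document}

\title{Sharp Solvability Thresholds for Mean-Field Anticipated Forward-Backward Stochastic Delay Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nie, Wang and Wu solve the consistency system of a delayed mean-field social optimization problem by placing it in a class of forward-backward equations described by two monotonicity constants and 31 positive Lipschitz constants. We determine how far their solvability theorem for this class can be improved. The admissible coupling strength can be chosen independently of the horizon $T$ if and only if $\mu<0$, where $\mu$ is the sum of two real characteristic roots. The largest admissible strength is asymptotic to an explicit multiple of $T^{-2}$ when $\mu=0$, and has order $e^{-\mu T}$ when $\mu>0$. For couplings of any size, a $3\times3$ matrix inequality describes, up to its boundary, the positive constants that guarantee solvability on every horizon, provided that the terminal constant is below an explicit level. When the backward variables enter the forward equation only through $Y$ in the drift, we remove this proviso and express the critical terminal constant by a logarithmic integral of Szeg\H{o} type. The counterexamples are linear and have dimension at most two. They belong to the general class and are not claimed to be consistency systems.
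\end{abstract}

\section{Introduction}

This section fixes the notation, recalls the solvability theorem that we examine, and poses the question of its optimality.

\subsection{Notation}

Let $W$ be a $d$-dimensional Brownian motion on a complete probability space. The filtration $\{\F_t\}_{t\ge0}$ is the augmented filtration generated by $W$ and a $\sigma$-field $\F_0$ independent of $W$. We put $\F_t=\F_0$ for $-\infty<t<0$ and let $\F_{-\infty}$ be trivial. Conditional expectation given $\F_t$ is written $\E^{\F_t}$. We also use the following notation.
\begin{itemize}
\item $L^2_\F$ is the space of progressively measurable square integrable processes on $[0,T]$, and $\|\cdot\|$ is the $L^2$ norm.
\item $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.
\item For a symmetric matrix, $M>0$ ($M\ge0$) means positive (semi)definite. For lists of constants, $k<k'$ and $k\le k'$ are understood entry by entry.
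\item $\spr(K)$ is the spectral radius of an operator $K$. The constant $C$ may change between occurrences.
\end{itemize}

\subsection{Motivation}

Nie, Wang and Wu \cite{NWW} study $N$ cooperating agents with a quadratic social cost and dynamics of the form
\[
\begin{aligned}
dx_i={}&\big[Ax_i+\hat Ax_i(t-\delta)+\tilde Ax^{(N)}(t-\delta)+Bu_i+\hat Bu_i(t-\theta)+\tilde Bu^{(N)}(t-\theta)\big]dt\\
&+\big[Du_i+\hat Du_i(t-\theta)\big]dW_i .
\end{aligned}
\]
Here $x^{(N)},u^{(N)}$ are population averages, $A,\hat A$ depend on the agent's type, and $\delta,\theta>0$. Their decentralized strategy is built from a consistency condition (CC) system. This is a mean-field anticipated forward-backward stochastic differential delay equation (MF-AFBSDDE), and they solve it as a member of the nonlinear class
\begin{equation}\label{nww}
\left\{\begin{aligned}
&dX=b(t,X(t),\cdots)dt+\sigma(t,\cdots)dW,&&X(0)=\Xi,\\
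&dY=-f(t,Y(t),\cdots)dt+ZdW,&&Y(T)=\Phi(X(T),\E X(T)).
\end{aligned}\right.
\end{equation}
The coefficients $b$ and $f$ are one-sided Lipschitz in $X(t)$ and $Y(t)$, with constants $\rho_1$ and $\rho_2$. The other arguments and their Lipschitz constants are listed below, in order. We omit the indicator functions of \cite{NWW}, which switch some arguments off near $0$ or $T$.
\begin{center}\small
\begin{tabular}{c|l|l}
$b$&$X(t-\delta),\ \E X(t-\delta)$&$k_1,k_2$\\
$b$&$Y(t),\ Y(t-\theta),\ \E Y(t),\ \E Y(t-\theta),\ \E^{\F_t}Y(t+\theta),\ \E Y(t+\theta),\ \E^{\F_{t-\theta}}Y(t)$&$k_3,\dots,k_9$\\
$b$&$Z(t),\ Z(t-\theta),\ \E Z(t),\ \E Z(t-\theta),\ \E^{\F_t}Z(t+\theta),\ \E^{\F_{t-\theta}}Z(t)$&$k_{10},\dots,k_{15}$\\
$f$&$X(t),\ \E X(t),\ \E Y(t+\delta),\ \E^{\F_t}Y(t+\delta)$&$k_{16},\dots,k_{19}$\\
$\sigma$&$Y(t),\ Y(t-\theta),\ \E^{\F_t}Y(t+\theta),\ \E^{\F_{t-\theta}}Y(t),\ \E Y(t+\theta),\ \E Y(t)$&$k_{20},\dots,k_{25}$\\
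$\sigma$&$Z(t),\ Z(t-\theta),\ \E^{\F_t}Z(t+\theta),\ \E^{\F_{t-\theta}}Z(t)$&$k_{26},\dots,k_{29}$\\
$\Phi$&$X(T),\ \E X(T)$&$k_{30},k_{31}$
\end{tabular}
\end{center}
We call $k_3,\dots,k_{15},k_{20},\dots,k_{29}$ the \emph{coupling constants}, and write
\[
a=k_1+k_2,\qquad c=k_{18}+k_{19},\qquad q=k_{16}+k_{17},\qquad g=(k_{30}^2+k_{31}^2)^{1/2}.
\]
By \cite[Theorem 3.2]{NWW}, \eqref{nww} is uniquely solvable when the coupling constants lie below a positive threshold. The threshold can be chosen independently of $T$ if
\begin{equation}\label{L}
L:=2(\rho_1+\rho_2)+a+c+ae^{-(2\rho_1+a)\delta}+ce^{-(2\rho_2+c)\delta}<0 .
\end{equation}

\textbf{Problem 0.} Find the condition that should replace \eqref{L}, and the size of the threshold when that condition fails.
\medskip

The proof in \cite{NWW} adapts the discounting method of Pardoux and Tang \cite{PT}, which Hu, Huang and Nie \cite{HHN} had extended to conditional mean-field equations. These three papers are the closest to ours, and they give sufficient conditions. It has been known since Antonelli \cite{An} that solvability can fail on long intervals. For one-dimensional equations without delay, Ma, Wu, Zhang and Zhang \cite{MWZZ} obtain precise conditions from dominating ordinary differential equations.

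Anticipated backward equations were introduced by Peng and Yang \cite{PY}. For delayed generators, counterexamples are given in \cite{DI}, and coupled systems are solved for small horizons or small constants in \cite{ACD,AM}. A different line of work imposes a sign condition on the coupling, starting with \cite{HP}; see \cite{LW,Wu} for delayed mean-field models. We know of no earlier necessary and sufficient condition on the constants of \eqref{nww}.

\subsection{Problem Formulation}

We work with a larger class, which has the advantage of a shorter notation. Let $\J$ be a finite set, split into disjoint parts $\J_b,\J_\sigma,\J_f$. Each $j\in\J$ has a type $\iota_j\in\{1,2,3\}$, a shift $h_j\in\R$, an information lag $\ell_j\in[0,\infty]$ and a starting time $\tau_j\ge\max(0,-h_j)$. For $U=(U^1,U^2,U^3)=(X,Y,Z)$ define
\[
U_j(t)=\E^{\F_{t-\ell_j}}\big[U^{\iota_j}(t+h_j)\big]I_j(t),\qquad I_j(t)=I_{\{t\ge\tau_j,\ t+h_j\le T\}} .
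\]
We suppose that the list contains the plain arguments $Y(t)$ in $b$, $Y(t)$ and $Z(t)$ in $\sigma$, and $X(t)$ in $f$, each with $h_j=\ell_j=\tau_j=0$. Their constants are denoted by $k_{bY},k_{\sigma Y},k_{\sigma Z},k_{fX}$. For $U$ with values in $\R^n\times\R^m\times\R^{m\times d}$, consider
\begin{equation}\label{sys}
\left\{\begin{aligned}
&dX=b\big(t,X(t),(U_j(t))_{j\in\J_b}\big)dt+\sigma\big(t,(U_j(t))_{j\in\J_\sigma}\big)dW,\\
&dY=-f\big(t,Y(t),(U_j(t))_{j\in\J_f}\big)dt+ZdW,\\
&X(0)=\Xi,\qquad Y(T)=\Phi(X(T),\E X(T)).
\end{aligned}\right.
\end{equation}
The coefficients $b,\sigma,f$ are progressively measurable and $\Phi$ is $\F_T$-measurable. Fix $\rho_1,\rho_2\in\R$. For a nonnegative list $k=((k_j)_{j\in\J},g_1,g_2)$, put $g=(g_1^2+g_2^2)^{1/2}$ and assume the following.
\begin{description}
\item[(H1)] $b$ is continuous in $x$, and for some finite $k_0$,
\begin{gather*}
\langle b(t,x,p)-b(t,x',p),x-x'\rangle\le\rho_1|x-x'|^2,\qquad |b(t,x,p)|\le|b(t,0,p)|+k_0(1+|x|),\\
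|b(t,x,p)-b(t,x,p')|\le\sum_{\J_b}k_j|p_j-p_j'| .
\end{gather*}
The same holds for $f$ with $\rho_2$ and $\J_f$. Moreover,
\[
|\sigma(t,p)-\sigma(t,p')|^2\le\sum_{\J_\sigma}k_j^2|p_j-p'_j|^2,\qquad
|\Phi(x,\bar x)-\Phi(x',\bar x')|^2\le g_1^2|x-x'|^2+g_2^2|\bar x-\bar x'|^2 .
\]
\item[(H2)] $\Xi\in L^2(\F_0)$, $\Phi(0,0)\in L^2(\F_T)$, and $b(\cdot,0,0),\sigma(\cdot,0),f(\cdot,0,0)\in L^2_\F$.
\end{description}
The class \eqref{nww} is a special case, with $(g_1,g_2)=(k_{30},k_{31})$ and with the initial path of $X$ absorbed into $b$. Continuity in $x$ and $y$ is left implicit in \cite{NWW}. It is needed already for the decoupled equations.

\begin{definition}
The list $k$ is \emph{well posed} on $[0,T]$ if every system \eqref{sys} satisfying (H1)--(H2), in all dimensions, has a unique solution in $L^2_\F$. It is \emph{ill posed} on $[0,T]$ if (H1)--(H2) are satisfied by a system with infinitely many solutions and by a system with none, both linear with bounded linear coefficients and with $n=m\le2$, $d=1$.
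\end{definition}

\textbf{Problem 1.} Find the lists $k$ that are well posed on every horizon.
\medskip

Our contributions are the following.
\begin{enumerate}
\item We solve Problem 0 (Theorem \ref{th:eps}). Let $\mu_1,\mu_2$ be the unique real solutions of
\begin{equation}\label{mu}
\mu_1=\rho_1+ae^{-\mu_1\delta},\qquad \mu_2=\rho_2+ce^{-\mu_2\delta},
\end{equation}
and put $\mu=\mu_1+\mu_2$. For \eqref{nww} with positive constants, a threshold independent of $T$ exists if and only if $\mu<0$. Otherwise the best threshold is asymptotic to an explicit multiple of $T^{-2}$ if $\mu=0$, and has order $e^{-\mu T}$ if $\mu>0$.
\item For positive lists with $g$ below an explicit level, we solve Problem 1 up to the boundary of a $3\times3$ matrix inequality (Theorem \ref{th:matrix}). The coupling need not be weak.
\item For \eqref{nww} with $k_3,k_{16}>0$ and coupling only through $Y$ in the drift, we solve Problem 1 for every $g$, boundary included (Theorem \ref{th:szego}). The critical value of $g$ can exceed the value allowed by the matrix inequality by an arbitrarily large factor.
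\end{enumerate}

The main obstacle to sharpness is the following. The terms in $\sigma$ and $Z$ act only through randomness, while expectations and conditional expectations reduce the norm of a random process. It is therefore unclear whether all terms can be extremal at once. We show that they can, up to an arbitrarily small loss, by using planar processes whose modulus is deterministic and whose phase forgets its past quickly.

Section 2 uses this construction to reduce the problem to scalar inequalities. Section 3 treats Problem 1, and Section 4 treats Problem 0. Section 5 contains concluding remarks. The lemmas are proved in the Appendix.

\section{Reduction to a scalar problem}

In this section $T$ is fixed. For deterministic scalar functions $w=(w^1,w^2,w^3)=(x,y,z)$, put $w_j(t)=w^{\iota_j}(t+h_j)I_j(t)$ and
\[
\bb[w]=\sum_{\J_b}k_jw_j,\qquad \bs[w]=\Big(\sum_{\J_\sigma}k_j^2w_j^2\Big)^{1/2},\qquad \ff[w]=\sum_{\J_f}k_jw_j .
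\]

\begin{definition}
Let $\eta=(\eta_1,\eta_2,\eta_3,\eta_4)\in L^2(0,T)^3\times\R$ be nonnegative. A \emph{profile with error $\eta$} is a nonnegative $w=(x,y,z)$ such that $x^2,y^2$ are absolutely continuous, $z\in L^2(0,T)$, and almost everywhere
\begin{align}
(x^2)'&\le2\rho_1x^2+2x(\bb[w]+\eta_1)+(\bs[w]+\eta_2)^2,& x(0)&=0,\label{S1}\\
-(y^2)'+z^2&\le2\rho_2y^2+2y(\ff[w]+\eta_3),& y(T)&\le gx(T)+\eta_4 .\label{S2}
\end{align}
The profile is \emph{exact} if $\eta=0$. The list $k$ is \emph{stable} on $[0,T]$ if there is a $C$ such that $\|w\|\le C\|\eta\|$ for all such pairs $(w,\eta)$.
\end{definition}

A list with a nonzero exact profile is not stable. By Gronwall's inequality, every profile satisfies
\begin{equation}\label{sup}
\sup x+\sup y\le C(\|w\|+\|\eta\|).
\end{equation}

\begin{theorem}\label{th:red}
\emph{(i)} If $k$ is stable on $[0,T]$, then it is well posed on $[0,T]$.

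\emph{(ii)} If $k$ is not stable on $[0,T]$, then every $k'>k$ has a nonzero exact profile and is ill posed on $[0,T]$.
\end{theorem}

The proof rests on three lemmas. Call $w=(x,y,z)$ a \emph{regular profile} if $x,y$ are absolutely continuous, $x>0$ on $(0,T]$, $y>0$ on $[0,T]$, $0\le z\in L^2$, and
\begin{equation}\label{reg}
x'=\rho_1x+\beta+\frac{\psi^2}{2x},\quad x(0)=0,\qquad
-y'=\rho_2y+\varphi-\frac{z^2}{2y},\quad y(T)=gx(T),
\end{equation}
where $0\le\beta\le\bb[w]$, $0\le\psi\le\bs[w]$, $0\le\varphi\le\ff[w]$, and $\psi$ vanishes near $t=0$. A regular profile is exact and nonzero.

\begin{lemma}\label{l:cont}
A stable list is well posed. If a homogeneous linear system with bounded coefficients satisfies \emph{(H1)} and has a nonzero solution, then some linear system with bounded linear coefficients, in the same dimensions, satisfies \emph{(H1)--(H2)} with the same list and has no solution.
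\end{lemma}

\begin{lemma}\label{l:repair}
If $k$ is not stable, then every $k'>k$ has a regular profile.
\end{lemma}

\begin{lemma}\label{l:real}
Suppose that $k$ has a regular profile $(x,y,z)$ and that $k'>k$. Then there is a homogeneous linear system with bounded coefficients, $n=m=2$ and $d=1$, which satisfies \emph{(H1)} for $k'$ and has a solution with $|X|=x$, $|Y|=y$, $|Z|=z$.
\end{lemma}

See Appendices A, B and C for the proofs.

\begin{proof}[Proof of Theorem \ref{th:red}]
Part (i) is in Lemma \ref{l:cont}. For (ii), choose $k<k''<k'$. Lemma \ref{l:repair} gives a regular profile for $k''$, and this is a nonzero exact profile for $k'$. Lemma \ref{l:real} gives a homogeneous linear system for $k'$ with a nonzero solution, hence with infinitely many. Lemma \ref{l:cont} then gives a system with none.
\end{proof}

\section{Well-posedness on every horizon}

\subsection{A matrix criterion}

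For $V\in\{X,Y,Z\}$, define
\[
b_V(\lambda)=\sum_{\J_b}k_je^{\lambda h_j},\qquad s_V(\lambda)=\sum_{\J_\sigma}k_j^2e^{2\lambda h_j},\qquad f_V(\lambda)=\sum_{\J_f}k_je^{\lambda h_j},
\]
where each sum is restricted to the arguments of type $V$. Put
\[
F(\lambda)=\lambda-\rho_1-b_X(\lambda)-\tfrac12s_X(\lambda),\qquad G(\lambda)=-\lambda-\rho_2-f_Y(\lambda).
\]
For $\lambda\in\R$ and $\gamma>0$, with all functions evaluated at $\lambda$, let
\[
M(\lambda,\gamma)=\begin{pmatrix}
2\gamma F&-\gamma b_Y-f_X&-\gamma b_Z\\
-\gamma b_Y-f_X&2G-\gamma s_Y&-f_Z\\
-\gamma b_Z&-f_Z&1-\gamma s_Z
\end{pmatrix}.
\]
Call $k$ \emph{feasible} if $M(\lambda,\gamma)\ge0$ for some such $\lambda,\gamma$. Finally, set
\[
g_0=\inf\Big\{\frac{f_X(\lambda)}{2\sqrt{F(\lambda)G(\lambda)}}:\ F(\lambda)>0,\ G(\lambda)>0\Big\},\qquad \inf\emptyset=\infty .
\]
Only $\lambda\in(\rho_1,-\rho_2)$ can occur here, so $g_0>0$ whenever $k_{fX}>0$.

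\begin{theorem}\label{th:matrix}
\emph{(i)} If $M(\lambda,\gamma)>0$ for some $\lambda\in\R$ and $\gamma>g^2$, then $k$ is well posed on every horizon.

\emph{(ii)} If $k>0$ is not feasible, then it is ill posed on $[0,T]$ for all $T\ge T_0$, where $T_0$ does not depend on $g_1,g_2$.

\emph{(iii)} If $k>0$ is feasible and $g\le g_0$, then every list $k'\le k$ with $k'_{\sigma Y}<k_{\sigma Y}$ and $k'_{\sigma Z}<k_{\sigma Z}$ is well posed on every horizon.
\end{theorem}

Part (i) is an optimized form of the discounting estimate of \cite{PT,NWW}. The converse comes from the next lemma, proved in Appendix D. Its profile has a local growth rate that moves slowly through all relevant discount rates.

\begin{lemma}\label{l:sweep}
Suppose that $k_{bY},k_{fX}>0$ and that $k$ is not feasible. There are $\nu\in(0,1)$ and $T_0$, independent of $g_1,g_2$, such that for $T\ge T_0$ the list $\nu k$ has an exact profile with $x\not\equiv0$ and $y(T)=0$.
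\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:matrix}]
For $\xi\in\R^3$ define
\begin{equation}\label{PQ}
\begin{aligned}
\mathcal P_\lambda(\xi)&=-2F\xi_1^2+2\xi_1(b_Y\xi_2+b_Z\xi_3)+s_Y\xi_2^2+s_Z\xi_3^2,\\
\mathcal Q_\lambda(\xi)&=-2G\xi_2^2+2\xi_2(f_X\xi_1+f_Z\xi_3)-\xi_3^2 .
\end{aligned}
\end{equation}
Then $\gamma\mathcal P_\lambda(\xi)+\mathcal Q_\lambda(\xi)=-\langle M(\lambda,\gamma)\xi,\xi\rangle$.

(i) The hypothesis persists for some $k'>k$. By Theorem \ref{th:red}, it is enough to show that the hypothesis excludes nonzero exact profiles. Let $w$ be exact and put $\xi_l=\|e^{-\lambda t}w^l\|$. Then $\|e^{-\lambda t}w_j\|\le e^{\lambda h_j}\xi_{\iota_j}$. Multiply \eqref{S1} and \eqref{S2} by $e^{-2\lambda t}$, integrate, and apply the Cauchy--Schwarz inequality. This gives
\[
e^{-2\lambda T}x(T)^2\le\mathcal P_\lambda(\xi),\qquad -g^2e^{-2\lambda T}x(T)^2\le\mathcal Q_\lambda(\xi).
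\]
Thus $0\le(\gamma-g^2)e^{-2\lambda T}x(T)^2\le-\langle M\xi,\xi\rangle$, and $\xi=0$.

(ii) By Lemma \ref{l:sweep}, $\nu k$ is not stable for $T\ge T_0$. Since $k>\nu k$, Theorem \ref{th:red}(ii) applies.

(iii) Let $M(\lambda,\gamma)\ge0$. Its $(1,2)$ entry is nonzero, so its leading $2\times2$ block gives
\begin{equation}\label{minor}
F>0,\qquad G>0,\qquad 4\gamma FG\ge(\gamma b_Y+f_X)^2 .
\end{equation}
Since $b_Y>0$, it follows that $\gamma>g_0^2\ge g^2$. Let $M'$ be the matrix of $k'$ at the same $(\lambda,\gamma)$. For $\xi\in\R_+^3$ we have $\langle M'\xi,\xi\rangle\ge\langle M\xi,\xi\rangle\ge0$. The first inequality is strict if $(\xi_2,\xi_3)\neq0$, and the second is strict if $\xi=(\xi_1,0,0)\ne0$. The off-diagonal entries of $M'$ are nonpositive, so replacing the entries of $\xi\in\R^3$ by their absolute values does not increase $\langle M'\xi,\xi\rangle$. Hence $M'>0$, and (i) applies.
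\end{proof}

\begin{remark}
Suppose that there are no shifts, that $\sigma$ has Lipschitz constant $K_1$ in $X(t)$, and that $f$ has Lipschitz constant $K_2$ in $Z(t)$. Feasibility of a positive list forces $F>0$ and $2G\ge f_Z^2$, and hence $2(\rho_1+\rho_2)+K_1^2+K_2^2<0$. So the dissipativity condition of the type used in \cite{PT} is necessary as well, however weak the coupling is.
\end{remark}

\subsection{The critical terminal constant}

From now on we consider the class \eqref{nww}, with $q>0$. Here $f_X=q$, $s_X=f_Z=0$, and
\begin{gather*}
F(\zeta)=\zeta-\rho_1-ae^{-\zeta\delta},\qquad G(\zeta)=-\zeta-\rho_2-ce^{\zeta\delta},\\
b_Y(\zeta)=k_3+k_5+k_9+(k_4+k_6)e^{-\zeta\theta}+(k_7+k_8)e^{\zeta\theta}.
\end{gather*}
For real $\lambda$, both $F(\lambda)$ and $G(\lambda)$ are positive exactly when $\mu_1<\lambda<-\mu_2$. For complex $\zeta$ put $\Psi(\zeta)=b_Y(\zeta)/(F(\zeta)G(\zeta))$.

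\begin{theorem}\label{th:szego}
In \eqref{nww}, suppose that $k_3,k_{16}>0$ and $k_{10}=\dots=k_{15}=k_{20}=\dots=k_{29}=0$. Then $k$ is well posed on every horizon if and only if both of the following hold:
\begin{itemize}
\item[\emph{(a)}] $q\Psi(\lambda)\le1$ for some $\lambda$ with $\mu_1<\lambda<-\mu_2$;
\item[\emph{(b)}] $g\le g^*$, where
\begin{equation}\label{gstar}
\frac1{g^*}=-\frac1{2\pi q}\int_{-\infty}^{\infty}\log\big|1-q\Psi(\lambda+\ii\omega)\big|\,d\omega .
\end{equation}
\end{itemize}
The number $g^*$ lies in $(0,\infty)$ and is the same for all $\lambda$ in \emph{(a)}. If \emph{(a)} or \emph{(b)} fails, then $k$ is ill posed for all large $T$, and uniqueness fails for a scalar linear system with constant coefficients.
\end{theorem}

We first introduce a kernel that will also be used in Section 4. Let $u,v$ vanish on $(-\infty,0)$ and solve
\[
u'=\rho_1u+au(t-\delta),\qquad v'=\rho_2v+cv(t-\delta),\qquad u(0)=v(0)=1 .
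\]
Define
\begin{equation}\label{kernel}
\kappa(t,s)=\sum_{j=3}^9k_j\int_{\tau_j}^\infty u(t-r)v(s-r-h_j)dr,\qquad (Kx)(t)=\int_0^T\kappa(t,s)x(s)ds .
\end{equation}
The kernel is continuous and nonnegative, so $K$ is a positive compact operator on $C[0,T]$. By Fubini's theorem, if $y(t)=\int_t^Tv(s-t)\phi(s)ds+v(T-t)p$ with $\phi\in L^2(0,T)$ and $p\in\R$, then
\begin{equation}\label{fub}
\int_0^tu(t-r)\bb[(0,y,0)](r)dr=(K\phi)(t)+\kappa(t,T)p .
\end{equation}
For $q'\ge0$ with $q'\spr(K)<1$, write $\Gamma_T(q')=\big[(I-q'K)^{-1}\kappa(\cdot,T)\big](T)$. The next two lemmas hold for arbitrary coupling constants.

\begin{lemma}\label{l:comp}
For $t\ge0$ we have $0<e^{-\mu_1t}u(t)\le1$ and $0<e^{-\mu_2t}v(t)\le1$. As $t\to\infty$, these two functions converge to
\[
u_\infty=(1+a\delta e^{-\mu_1\delta})^{-1},\qquad v_\infty=(1+c\delta e^{-\mu_2\delta})^{-1}.
\]
Every profile with error $\eta$ satisfies
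\begin{align}
x(t)&\le\int_0^tu(t-s)\big(\bb[(0,y,z)]+\eta_1\big)ds+\Big(\int_0^te^{2\mu_1(t-s)}(\bs[w]+\eta_2)^2ds\Big)^{1/2},\label{cx}\\
y(t)&\le\int_t^Tv(s-t)(qx+\eta_3)ds+v(T-t)(gx(T)+\eta_4).\label{cy}
\end{align}
\end{lemma}

\begin{lemma}\label{l:det}
Suppose that $q\spr(K)\ge1$, or that $g\Gamma_T(q')\ge1$ for some $q'\in[0,q]$ with $q'\spr(K)<1$. Then $k$ is ill posed on $[0,T]$, and uniqueness fails for a scalar linear system with constant coefficients.
\end{lemma}

The proofs are in Appendices E and F.

\begin{proof}[Proof of Theorem \ref{th:szego}]
\textbf{Step 1: necessity of (a).} If $k$ is feasible, then \eqref{minor} and $(\gamma b_Y+q)^2\ge4\gamma b_Yq$ give (a). So if (a) fails, Lemma \ref{l:sweep} gives, for all large $T$, an exact profile with $x\not\equiv0$ for which we may take $g=0$. By \eqref{fub}--\eqref{cy}, $x\le qKx$. Iterating this inequality gives $q\spr(K)\ge1$, and Lemma \ref{l:det} applies.

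\textbf{Step 2: a fixed horizon.} Assume (a). Let $\bar\kappa(t-s)$ be the kernel obtained from \eqref{kernel} by replacing every $\tau_j$ with $-\infty$. It is continuous, it is strictly positive since $k_3>0$, and it dominates $\kappa(t,s)$. In the strip $\mu_1<\operatorname{Re}\zeta<-\mu_2$ we have $\int u(t)e^{-\zeta t}dt=1/F(\zeta)$ and $\int v(t)e^{\zeta t}dt=1/G(\zeta)$. Hence
\begin{equation}\label{lap}
\int_\R\bar\kappa(t)e^{-\zeta t}dt=\Psi(\zeta).
\end{equation}
For the norm $\sup_te^{-\lambda t}|x(t)|$, the operator $qK$ therefore has norm at most
\[
\max_{0\le t\le T}\ q\int_{t-T}^t\bar\kappa(r)e^{-\lambda r}dr<q\Psi(\lambda)\le1 .
\]
Thus $(I-qK)^{-1}$ exists and is positive. By \eqref{fub}--\eqref{cy}, every profile satisfies
\[
x\le qKx+gx(T)\kappa(\cdot,T)+C\|\eta\| .
\]
Suppose that $g\Gamma_T(q)<1$. Applying $(I-qK)^{-1}$ and evaluating at $T$ gives $x(T)\le C\|\eta\|$. The same bound follows for $\sup x$, then for $\sup y$ by \eqref{cy}, and then for $\|z\|$ by \eqref{S2}. So $k$ is stable, and hence well posed. If instead $g\Gamma_T(q)\ge1$, then $k$ is ill posed by Lemma \ref{l:det}.

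\textbf{Step 3: the limit of $\Gamma_T(q)$.} Expand $(I-qK)^{-1}$ in powers of $qK$ and shift time by $T$. Since $\kappa(T+t,T+s)$ increases to $\bar\kappa(t-s)$, monotone convergence gives
\[
\Gamma_T(q)\uparrow\Gamma_\infty=\sum_{n\ge1}q^{n-1}\int_{(-\infty,0)^{n-1}}\prod_{l=0}^{n-1}\bar\kappa(t_l-t_{l+1})\,dt_1\cdots dt_{n-1},\qquad t_0=t_n=0 .
\]
We evaluate the integrals by the cyclic argument of fluctuation theory \cite{Kac,Sp}. The same integral over $\R^{n-1}$ is the $n$-fold convolution $\bar\kappa^{*n}(0)$. For each $p$, the map $(t_l)\mapsto(t_{l+p}-t_p)$, with indices modulo $n$, preserves Lebesgue measure and the integrand. It carries the region where $t_p$ is the largest of $t_0,\dots,t_{n-1}$ onto the region where $t_0$ is the largest. These $n$ regions partition $\R^{n-1}$ up to a null set. Therefore
\[
q\Gamma_\infty=\sum_{n\ge1}\frac{q^n}{n}\bar\kappa^{*n}(0).
\]

By \eqref{lap}, $|\Psi(\lambda+\ii\omega)|\le\Psi(\lambda)$. Also $\Psi(\lambda+\ii\omega)=O(\omega^{-2})$. Fourier inversion gives $\bar\kappa^{*n}(0)=\frac1{2\pi}\int\Psi(\lambda+\ii\omega)^nd\omega$. Summing and taking real parts, we obtain for $0<q'<q$
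\[
\sum_{n\ge1}\frac{(q')^n}{n}\bar\kappa^{*n}(0)=-\frac1{2\pi}\int_\R\log|1-q'\Psi(\lambda+\ii\omega)|\,d\omega .
\]
On this line, $\frac12|1-q\Psi|\le|1-q'\Psi|\le2$. The function $1-q\Psi$ is analytic in the strip and is not identically zero, so $\log|1-q\Psi|$ is locally integrable on the line. The tails are $O(\omega^{-2})$ uniformly in $q'$. We may thus let $q'\uparrow q$, and we find $\Gamma_\infty=1/g^*\in(0,\infty)$. In particular, $g^*$ does not depend on $\lambda$.

Finally, $\Gamma_T(q)<\Gamma_\infty$ for every $T$, because $\kappa(T,T)<\bar\kappa(0)$. So $g\le g^*$ gives $g\Gamma_T(q)<1$ for every $T$, while $g>g^*$ gives $g\Gamma_T(q)>1$ for all large $T$. Step 2 completes the proof.
\end{proof}

\begin{remark}\label{r:gap}
With delays, a constant discount rate does not in general reach $g^*$. Take $\rho_1=\rho_2=-1$, $a=c=0$, $k_3=1$, $k_4=k_7=p$, and let the other coupling constants vanish. Then $FG\le1$ and $b_Y\ge1+2p$ on the real axis. By \eqref{minor}, Theorem \ref{th:matrix}(i) can apply only if $g<2/(1+2p)$. On the other hand, the series in Step 3 gives
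\[
\lim_{q\downarrow0}g^*=\frac1{\bar\kappa(0)}=\frac2{1+2pe^{-\theta}} .
\]
The ratio of these two values is unbounded as $p$ and $\theta$ grow.
\end{remark}

\section{The optimal coupling strength}

We now answer Problem 0. In \eqref{nww}, fix $\rho_1,\rho_2,\delta,\theta$ and positive values of $k_1,k_2,k_{16},\dots,k_{19},k_{30},k_{31}$. Let $k(\epsilon)$ be the list in which all 23 coupling constants equal $\epsilon$. The classes increase with $\epsilon$, so the best possible threshold in \cite[Theorem 3.2]{NWW} is
\[
\epsilon^*(T)=\sup\{\epsilon\ge0:\ k(\epsilon)\text{ is well posed on }[0,T]\}.
\]

\begin{theorem}\label{th:eps}
Let $\mu=\mu_1+\mu_2$ be given by \eqref{mu}.

\emph{(i)} If $\mu<0$, then $\inf_T\epsilon^*(T)>0$. If also $g\le g_0$, then
\[
\inf_T\epsilon^*(T)=\lim_{T\to\infty}\epsilon^*(T)=\sup\{\epsilon>0:\ k(\epsilon)\text{ is feasible}\}.
\]

\emph{(ii)} If $\mu=0$, then
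\[
\lim_{T\to\infty}T^2\epsilon^*(T)=\alpha^*:=\frac{\pi^2\,(1+a\delta e^{-\mu_1\delta})(1+c\delta e^{-\mu_2\delta})}{4q\,\big(3+4\cosh(\mu_1\theta)\big)} .
\]

\emph{(iii)} If $\mu>0$, there is a $C$ such that $C^{-1}e^{-\mu T}\le\epsilon^*(T)\le Ce^{-\mu T}$ for all $T\ge1$.

In particular, a positive threshold independent of $T$ exists if and only if $\mu<0$.
\end{theorem}

\begin{proof}
(i) Choose $\lambda\in(\mu_1,-\mu_2)$ and $\gamma>\max\{g^2,q^2/(4F(\lambda)G(\lambda))\}$. Then $M(\lambda,\gamma)>0$ for $\epsilon=0$, and hence for small $\epsilon$. Theorem \ref{th:matrix}(i) gives the first claim. The number $g_0$ does not depend on $\epsilon$, so the second claim follows from parts (ii) and (iii) of that theorem.

For the other two cases, put $b_0=3+4\cosh(\mu_1\theta)$ and make the substitution $U\mapsto e^{-\mu_1t}U$. It replaces $(\rho_1,\rho_2,k_j)$ by $(\rho_1-\mu_1,\rho_2+\mu_1,k_je^{\mu_1h_j})$, and it preserves $\mu,q,g,u_\infty,v_\infty$ and well-posedness. Keeping the same letters, we may therefore assume that
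\[
\mu_1=0,\qquad \mu_2=\mu,\qquad k_3=\epsilon,\qquad \sum_{j=3}^9k_j=b_0\epsilon,
\]
and that each coupling constant is a fixed multiple of $\epsilon$. Below $T\ge1$, and $C$ is independent of $T$ and of the profile. For a profile with error $\eta$, put $S=\sup x+\|\eta\|$. By \eqref{cx},
\begin{equation}\label{main}
x(t)\le\int_0^tu(t-s)\bb[(0,y,0)]ds+C\epsilon\Big(\int_0^Tz\,ds+\|y\|+\|z\|\Big)+C\sqrt T\|\eta\| .
\end{equation}

(ii) Now $u,v\le1$ and $\rho_2=-c$. By \eqref{cy}, $y\le CTS$, so $\|y\|\le CT^{3/2}S$. Integrate \eqref{S2} over $[0,T]$. The terms $-2cy^2+2cy\,y(\cdot+\delta)I_{[0,T-\delta]}$ have a nonpositive integral, so
\[
\|z\|^2\le y(T)^2+2\int_0^Ty(qx+\eta_3)dt\le CT^2S^2 .
\]
Insert these bounds and \eqref{cy} into \eqref{main}. Using \eqref{fub} and $\kappa\le C\epsilon T$, we get
\begin{equation}\label{crit}
x\le qKx+C\epsilon T^{3/2}S+C\sqrt T\|\eta\| .
\end{equation}
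Take $\epsilon=\alpha/T^2$ with $\alpha>0$ fixed. Since $u$ and $v$ are bounded and convergent,
\[
T\kappa(Tt,Ts)\longrightarrow\alpha b_0u_\infty v_\infty\min(t,s)\qquad\text{uniformly on }[0,1]^2 .
\]
The integral operator with kernel $\min(t,s)$ on $C[0,1]$ is compact, with eigenvalues $4/((2l+1)^2\pi^2)$, $l\ge0$. After rescaling time, $qK$ thus converges in norm to a compact operator of spectral radius $\alpha/\alpha^*$.

If $\alpha<\alpha^*$, a fixed power of the limit has norm less than one. Hence $(I-qK)^{-1}$ is positive and uniformly bounded for large $T$. Then \eqref{crit} gives $\sup x\le CT^{-1/2}S+C\sqrt T\|\eta\|$. For large $T$ this bounds $S$, and therefore $\|w\|$, by a multiple of $\|\eta\|$. So the list is stable and well posed.

If $\alpha>\alpha^*$, then $q\spr(K)>1$ for large $T$, because the spectral radius is norm continuous at compact operators \cite[Chapter IV, \S3]{Kato}. Lemma \ref{l:det} shows that the list is ill posed. This proves (ii).

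(iii) Now \eqref{cy} gives $y(t)\le Ce^{\mu(T-t)}S$. Integrating \eqref{S2} over $[t,T]$ gives $\int_t^Tz^2ds\le Ce^{2\mu(T-t)}S^2$. Apply the Cauchy--Schwarz inequality on each unit interval and sum, to obtain $\int_0^Tz\,ds\le Ce^{\mu T}S$. By \eqref{main},
\[
\sup x\le C\epsilon e^{\mu T}S+C\sqrt T\|\eta\| ,
\]
with $C$ independent of $\epsilon$. So the list is stable when $C\epsilon e^{\mu T}<1$. Conversely, by Lemma \ref{l:comp}, both $u(t)$ and $e^{-\mu t}v(t)$ are bounded below by a positive constant on $[0,\infty)$. Hence
\[
\Gamma_T(0)=\kappa(T,T)\ge\epsilon\int_0^Tu(r)v(r)dr\ge C^{-1}\epsilon e^{\mu T}.
\]
By Lemma \ref{l:det}, the list is ill posed once $gC^{-1}\epsilon e^{\mu T}\ge1$.
\end{proof}

\begin{remark}
Let us compare $\mu<0$ with \eqref{L}. Write $L=L_1+L_2$, where $L_1=2\rho_1+a+ae^{-(2\rho_1+a)\delta}$. Since $L_1\ge2\rho_1+a$,
\[
L_1\ge2\rho_1+a+ae^{-L_1\delta}\ge2\rho_1+2ae^{-L_1\delta/2}.
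\]
So $F(L_1/2)\ge0$, that is, $2\mu_1\le L_1$. In the same way $2\mu_2\le L_2$, and $L<0$ implies $\mu<0$.

The converse fails by a wide margin. Minimizing over $\rho_1,\rho_2$ gives $L\ge\delta^{-1}\big(2+\log(ac\delta^2)\big)$. Thus \eqref{L} fails for all $\rho_1,\rho_2$ as soon as $\delta\sqrt{ac}\ge1/e$. In contrast, $\mu<0$ for every $\delta$ if $\rho_1+a<0$ and $\rho_2+c<0$. The CC system of \cite{NWW} belongs to \eqref{nww}, so $\mu<0$ can also replace $L<0$ in their Theorem 3.3.
\end{remark}

\begin{remark}
A CC system has a sign structure that (H1) does not record, and we do not claim that it becomes unsolvable at our thresholds. The thresholds do, however, limit the iteration used in \cite{NWW}, even for a CC system. Take one type of scalar agent with constant $A$, $\hat A\ge0$, $B>0$, $\hat B\ge0$, with $D=\hat D=0$ and no mean-field terms. Let the state weight be $q>0$, the terminal weight $g\ge0$, and the combined control weight $1$. Put
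\[
\rho_1=\rho_2=A,\quad k_1=k_{19}=\hat A,\quad k_3=B^2,\quad k_9=\hat B^2,\quad k_4=k_7=B\hat B,\quad k_{16}=q,\quad k_{30}=g,
\]
and let the other constants vanish. Solving the backward equation and then the forward equation acts on deterministic differences by $x\mapsto-\big(qKx+gx(T)\kappa(\cdot,T)\big)$. If (a) or (b) of Theorem \ref{th:szego} fails, its proof shows that the positive compact operator in parentheses has spectral radius at least $1$ for large $T$. The iteration then has an eigenvalue at most $-1$, and it is not a contraction in any norm.
\end{remark}

\section{Conclusion}

For the MF-AFBSDDE class of \cite{NWW}, weak coupling guarantees solvability on every horizon exactly when the two characteristic roots have a negative sum. Otherwise the admissible coupling decays like $T^{-2}$ or exponentially. For couplings of any size, we obtained a matrix criterion that is exact up to its boundary for positive lists with $g\le g_0$. Under drift coupling through $Y$, we obtained an exact criterion for every $g$.

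Two questions remain. With coupling through $\sigma$ or $Z$ and with $g>g_0$, Theorem \ref{th:red} still reduces the problem to scalar inequalities, but we have no closed formula for the critical terminal constant. Also, the planar examples use random coefficients and a possibly large growth constant $k_0$, as (H1) permits. The region in Theorem \ref{th:matrix} might be larger for narrower classes of coefficients. The examples of nonuniqueness behind Theorem \ref{th:szego} and Theorem \ref{th:eps}(ii)--(iii) are scalar and have constant coefficients.

\section{Appendix}

\noindent\textbf{Appendix A. Proof of Lemma \ref{l:cont}.}

\begin{proof}
We use the method of continuation, as in \cite{HP}. Let $\mathcal H$ be the Hilbert space of pairs $\mathbf U=(U,\xi)\in L^2_\F\times L^2(\F_T)$. Given $\mathbf U$, freeze all the arguments $U_j$ in \eqref{sys} and use the terminal value $\Phi(\xi,\E\xi)$. This leaves a forward and a backward equation, uncoupled, with square integrable data. Their drifts are continuous, one-sided Lipschitz and of linear growth in the unknown. Such equations have unique square integrable solutions \cite{DP,PR}. Put $\mathcal S(\mathbf U)=((X,Y,Z),X(T))$. By It\^o's formula and Gronwall's inequality, $\mathcal S$ is Lipschitz on $\mathcal H$. Its fixed points are the solutions of \eqref{sys}.

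Suppose that $k$ is stable. Let $s\in[0,1]$, $\mathbf U=s\mathcal S(\mathbf U)+\mathbf V$ and $\mathbf U'=s\mathcal S(\mathbf U')+\mathbf V'$. Let $x(t),y(t),z(t)$ be the $L^2(\Omega)$ norms of the three process components of $\mathcal S(\mathbf U)-\mathcal S(\mathbf U')$. Conditional expectation is an $L^2$ contraction, so
\[
\|U_j(t)-U'_j(t)\|_{L^2(\Omega)}\le w_j(t)+\|V_j(t)-V'_j(t)\|_{L^2(\Omega)} ,
\]
and similarly for the terminal component. It\^o's formula and (H1) show that $w$ is a profile with an error satisfying $\|\eta\|\le C\|\mathbf V-\mathbf V'\|$. Stability and \eqref{sup} give $\|\mathbf U-\mathbf U'\|\le C_0\|\mathbf V-\mathbf V'\|$, with $C_0$ independent of $s$.

If $I-s\mathcal S$ is bijective, the equation $(I-s'\mathcal S)\mathbf U=\mathbf V$ can be written as
\[
\mathbf U=(I-s\mathcal S)^{-1}\big(\mathbf V+(s'-s)\mathcal S(\mathbf U)\big).
\]
The right side is a contraction when $|s'-s|\,C_0\operatorname{Lip}(\mathcal S)<1$. Starting at $s=0$, we reach $s=1$ in finitely many steps. This proves the first claim.

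For the second claim, $\mathcal S$ is a bounded linear operator and $I-\mathcal S$ is not injective. Let $s_*\in(0,1]$ be the least positive $s$ for which $I-s\mathcal S$ is not invertible. If $I-s_*\mathcal S$ were onto, its adjoint would be bounded below. Then $\|(I-s\mathcal S)^{-1}\|$ would stay bounded as $s\uparrow s_*$, and $I-s_*\mathcal S$ would be invertible. So some $\mathbf V$ lies outside its range.

In the given system, replace each argument $U_j$ by $s_*(U_j+V_j)$, and make the corresponding change in $\Phi$. The new system is linear and satisfies (H1)--(H2). A solution would satisfy $\mathbf U=s_*\mathcal S(\mathbf U+\mathbf V)$. This means $(I-s_*\mathcal S)(\mathbf U+\mathbf V)=\mathbf V$, which is impossible.
\end{proof}

\noindent\textbf{Appendix B. Proof of Lemma \ref{l:repair}.}

\begin{proof}
Choose $\alpha>0$ with $k_j'\ge k_j+\alpha$ for all $j$ and $g'\ge g+\alpha$. The operators $\bb,\bs,\ff$ below refer to $k$. Since $k$ is not stable, for every $\epsilon\in(0,1)$ there is a profile with $\|w\|=1$ and $\|\eta\|\le\epsilon$. By \eqref{sup}, $x,y\le C$. All constants below are independent of $\epsilon$, which will be taken small.

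\textbf{Step 1: the forward component.} Choose $\tau\in(0,T)$ with $\int_0^\tau(\bs[w]^2+y^2+z^2)dt\le\epsilon^2$, and put
\[
\beta=\bb[w]+\epsilon,\qquad \psi=\Big(\bs[w]^2+\frac{\alpha^2}2(y^2+z^2)\Big)^{1/2}I_{(\tau,T]} .
\]
Let $\tilde x$ solve $\tilde x'=\rho_1\tilde x+\beta+\psi^2/(2\tilde x)$ with $\tilde x(0)=0$. The equation is linear on $[0,\tau]$, and $e^{-\rho_1t}\tilde x$ is strictly increasing. So the solution exists on $[0,T]$ and is positive for $t>0$.

Put $r=(x-\tilde x)^+$ and $\bar\eta=\eta_2+\bs[w]I_{[0,\tau]}$. Then $\bs[w]+\eta_2\le\psi+\bar\eta$ and $\|\bar\eta\|\le2\epsilon$. On the open set $\{r>0\}$, the function $x=\tilde x+r$ is locally absolutely continuous, and
\[
\frac{(\psi+\bar\eta)^2}{\tilde x+r}\le\frac{\psi^2}{\tilde x}+\frac{\bar\eta^2}{r}.
\]
Hence \eqref{S1} gives $(r^2)'\le2\rho_1r^2+2r\eta_1+\bar\eta^2$ on this set. Since $r$ vanishes at the left end of each component, Gronwall's inequality yields
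\begin{equation}\label{close}
x\le\tilde x+C\epsilon,\qquad x^2\le\tilde x^2+C\epsilon .
\end{equation}
By the monotonicity of $e^{-\rho_1t}\tilde x$, we have $\|x\|\le C\tilde x(T)+C\epsilon$. From $(e^{-2\rho_1t}\tilde x^2)'\ge e^{-2\rho_1t}\psi^2$ we get $\|y\|^2+\|z\|^2\le C\tilde x(T)^2+\epsilon^2$. Since $\|w\|=1$, it follows that $\tilde x(T)\ge c_0>0$ for small $\epsilon$.

\textbf{Step 2: the backward component.} Put $\varphi=\ff[(\min(x,\tilde x),y,z)]$, so that $\varphi\ge\ff[w]-C\epsilon$. Solve backward from $T$ the equation
\[
-\tilde y'=\rho_2\tilde y+\varphi-\frac{z^2}{2\tilde y},\qquad \tilde y(T)=g'\tilde x(T).
\]
For small $\epsilon$, \eqref{close} gives $\tilde y(T)\ge y(T)+\alpha c_0/2$. Let $D=\tilde y^2-y^2$. Then $D(T)\ge(\alpha c_0/2)^2$, and as long as $D>0$, \eqref{S2} gives
\[
-D'\ge2\rho_2D+2\tilde y\varphi-2y(\ff[w]+\eta_3)\ge2\rho_2D-C(\epsilon+\eta_3).
\]
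Hence $D\ge c_1>0$ for small $\epsilon$. The equation also bounds $\tilde y$ from above. So $\tilde y$ exists on all of $[0,T]$, with $\tilde y^2\ge y^2+c_1$.

\textbf{Step 3: verification.} Let $\tilde w=(\tilde x,\tilde y,z)$. For small $\epsilon$, \eqref{close} and Step 2 give
\[
\beta\le\bb[\tilde w]+\alpha\tilde y,\qquad \psi^2\le\bs[\tilde w]^2+\alpha^2(\tilde y^2+z^2),\qquad \varphi\le\ff[\tilde w].
\]
The additional terms are covered by the increases in $k_{bY}$, $k_{\sigma Y}$ and $k_{\sigma Z}$. Thus $\tilde w$ is a regular profile for $k'$.
\end{proof}

\noindent\textbf{Appendix C. Proof of Lemma \ref{l:real}.}

\begin{proof}
Identify $\R^2$ with $\mathbb C$, and let $W$ be scalar. It is classical that noise orthogonal to the state produces a deterministic modulus. We add a bounded rotation that repeatedly erases the accumulated phase.

\textbf{Step 1: a phase with short memory.} Take a mesh $t_l=l\Delta$ of $[0,T]$ and a real function $\alpha\in L^2(0,T)$. Put $\chi_0=0$, and for $l\ge1$ let $\chi_l\in(-\pi,\pi]$ be congruent to $\int_{t_{l-1}}^{t_l}\alpha\,dW$ modulo $2\pi$. Define
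\[
R(t)=\exp\Big\{\ii\,\frac{t_{l+1}-t}{\Delta}\chi_l+\ii\int_{t_l}^t\alpha\,dW\Big\},\qquad t_l\le t\le t_{l+1}.
\]
The definitions agree at the mesh points, $|R|=1$, and
\[
dR=R\big[(\ii\omega-\tfrac12\alpha^2)dt+\ii\alpha\,dW\big],\qquad \omega=-\chi_l/\Delta\ \text{ on }[t_l,t_{l+1}).
\]
The real adapted process $\omega$ is bounded by $\pi/\Delta$. The variable $R(t)$ depends only on increments of $W$ in $[(t-2\Delta)^+,t]$, so it is independent of $\F_{t-2\Delta}$. Since $\cos\phi\ge1-\phi^2/2$ and $|\chi_l|\le|\int_{t_{l-1}}^{t_l}\alpha\,dW|$,
\begin{equation}\label{mean}
|\E R(t)|\ge1-\frac12\int_{(t-2\Delta)^+}^t\alpha^2ds .
\end{equation}
The right side tends to $1$ uniformly in $t$ as $\Delta\to0$.

\textbf{Step 2: the solution.} Let $(R_1,\omega_1)$ correspond to $\alpha=\psi/x$, and $(R_2,\omega_2)$ to $\alpha=z/y$. Both functions are in $L^2$ because the profile is regular. Put
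\[
X=xR_1,\qquad Y=yR_2,\qquad Z=\ii zR_2 .
\]
By \eqref{reg} and It\^o's formula,
\begin{equation}\label{planar}
\begin{aligned}
dX&=\big[(\rho_1+\ii\omega_1)X+\beta R_1\big]dt+\ii\psi R_1dW,\qquad X(0)=0,\\
dY&=-\big[(\rho_2-\ii\omega_2)Y+\varphi R_2\big]dt+ZdW .
\end{aligned}
\end{equation}
Choose $\nu\in(0,1)$ with $\nu k'\ge k$. Take $\Delta$ so small that the right side of \eqref{mean} is at least $\nu$ for both phases, and that $2\Delta\le h_j+\ell_j$ whenever $h_j+\ell_j>0$.

If $h_j+\ell_j\le0$, the conditional expectation in $U_j$ has no effect, and $|U_j|=w_j$. If $h_j+\ell_j>0$, it equals the expectation by independence, and $|U_j|\ge\nu w_j$. Also $|\E X(T)|\ge\nu x(T)$. Consequently, pointwise,
\begin{equation}\label{room}
\begin{gathered}
\beta\le\sum_{\J_b}k'_j|U_j|,\qquad \psi^2\le\sum_{\J_\sigma}(k_j')^2|U_j|^2,\qquad \varphi\le\sum_{\J_f}k'_j|U_j|,\\
|Y(T)|^2\le(g_1')^2|X(T)|^2+(g_2')^2|\E X(T)|^2 .
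\end{gathered}
\end{equation}

\textbf{Step 3: the coefficients.} Regard the processes just constructed as fixed. With the convention $0/0=0$, define for $\xi,p_j\in\mathbb C$
\[
b(t,\xi,p)=(\rho_1+\ii\omega_1)\xi+\beta R_1\frac{\sum_{\J_b}k'_j\,p_j\overline{U_j}/|U_j|}{\sum_{\J_b}k'_j|U_j|},\qquad
\sigma(t,p)=\ii\psi R_1\frac{\sum_{\J_\sigma}(k'_j)^2p_j\overline{U_j}}{\sum_{\J_\sigma}(k'_j)^2|U_j|^2}.
\]
Define $f$ in the same way as $b$, using $\rho_2-\ii\omega_2$, $\varphi R_2$ and $\J_f$. Define $\Phi$ in the same way as $\sigma$, using the factor $Y(T)$, the pair $(X(T),\E X(T))$ and the constants $g_1',g_2'$.

These maps are linear, with bounded adapted coefficients. Multiplication by $\ii\omega_l$ is skew-symmetric, so the one-sided constants are $\rho_1$ and $\rho_2$. The Lipschitz bounds for $k'$ follow from \eqref{room} and the Cauchy--Schwarz inequality. By \eqref{planar}, $(X,Y,Z)$ solves the resulting system with $\Xi=0$.
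\end{proof}

\noindent\textbf{Appendix D. Proof of Lemma \ref{l:sweep}.}

\begin{proof}
Step 1 is a separation argument of the kind used for the S-lemma \cite{PoT}. The principle that long truncations are governed by the best exponential weight is familiar from Toeplitz matrices \cite{SS}.

\textbf{Step 1: a vector for each rate.} On $\R^3_+$, the forms \eqref{PQ} are concave functions of $(\xi_1^2,\xi_2^2,\xi_3^2)$, because their cross terms have nonnegative coefficients. Hence, for fixed $\lambda$,
\[
\{(p_1,p_2):\ p_1\le\mathcal P_\lambda(\xi),\ p_2\le\mathcal Q_\lambda(\xi)\text{ for some }\xi\in\R_+^3\}
\]
is a convex cone. Suppose that it misses the open positive quadrant. Separation gives $\gamma_1,\gamma_2\ge0$, not both zero, with $\gamma_1\mathcal P_\lambda+\gamma_2\mathcal Q_\lambda\le0$ on $\R_+^3$. For small $p>0$ we have $\mathcal P_\lambda(p,1,0)>0$ and $\mathcal Q_\lambda(1,p,0)>0$, so $\gamma_1,\gamma_2>0$. The form of $M(\lambda,\gamma_1/\gamma_2)$ is then nonnegative on $\R^3_+$. Its off-diagonal entries are nonpositive, so $M(\lambda,\gamma_1/\gamma_2)\ge0$, contrary to the hypothesis.

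Thus for each $\lambda$ there is a $\xi\in\R_+^3$ with $\mathcal P_\lambda(\xi)>0$ and $\mathcal Q_\lambda(\xi)>0$. By continuity its entries may be taken positive.

\textbf{Step 2: a path of vectors.} Put $\Lambda=|\rho_1|+|\rho_2|+1$ and choose $p>0$ with $p(1+2\Lambda)\le\frac12\min(k_{bY},k_{fX})$. Both forms are positive at $(p,1,0)$ when $\lambda=\Lambda$, and at $(1,p,0)$ when $\lambda=-\Lambda$. Choose a smooth function $\lambda(s)$ on $[0,1]$ that equals $\Lambda$ near $0$ and $-\Lambda$ near $1$.

A vector that works at one value of $s$ also works nearby. Combine the entrywise squares of such vectors by a smooth partition of unity. By concavity we obtain $\xi(s)\in\R_+^3$, with smooth squares and $\xi_1,\xi_2>0$, such that
\begin{equation}\label{path}
\mathcal P_{\lambda(s)}(\xi(s))>0,\qquad \mathcal Q_{\lambda(s)}(\xi(s))>0,\qquad 0\le s\le1 .
\end{equation}
We can arrange that $\xi=(p,1,0)$ near $0$ and $\xi=(1,p,0)$ near $1$. By compactness, \eqref{path} also holds for the list $\nu k$ with some $\nu\in(\frac12,1)$. We use this list from now on.

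\textbf{Step 3: the profile.} Put $E(t)=\exp\int_0^t\lambda(r/T)dr$ and
\[
x=\min(t,1)\,E(t)\xi_1(t/T),\qquad y=\min(T-t,1)\,E(t)\xi_2(t/T),\qquad z=E(t)\xi_3(t/T).
\]
Then $x(0)=y(T)=0$. Let $H=1+\max_j(|h_j|+\tau_j)$. On $[H,T-H]$ every $I_j$ equals $1$, and the cutoffs are inactive at $t$ and $t+h_j$. Uniformly on this interval, as $T\to\infty$,
\[
w_j/E=e^{\lambda h_j}\xi_{\iota_j}+o(1),\qquad (x^2)'/E^2=2\lambda\xi_1^2+o(1),\qquad (y^2)'/E^2=2\lambda\xi_2^2+o(1),
\]
where $\lambda,\xi$ are evaluated at $t/T$. So, with $\eta=0$, the right side minus the left side is $E^2(\mathcal P_\lambda(\xi)+o(1))$ in \eqref{S1} and $E^2(\mathcal Q_\lambda(\xi)+o(1))$ in \eqref{S2}. By \eqref{path}, both are positive for large $T$.

On $[0,H]$, for large $T$, we have $\lambda=\Lambda$, $x=p\min(t,1)E$, $y=E$ and $z=0$. Hence
\[
x'-\rho_1x\le p(1+2\Lambda)E\le\nu k_{bY}\,y,\qquad -y'-\rho_2y\le0 .
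\]
Similarly, on $[T-H,T]$ we have $z=0$, $x'-\rho_1x\le0$ and $-y'-\rho_2y\le\nu k_{fX}\,x$. All other terms on the right sides of \eqref{S1}--\eqref{S2} are nonnegative. Thus $w$ is an exact profile.
\end{proof}

\noindent\textbf{Appendix E. Proof of Lemma \ref{l:comp}.}

\begin{proof}
Put $\bar a=ae^{-\mu_1\delta}=\mu_1-\rho_1$ and $\bar u=e^{-\mu_1t}u$. Then $\bar u'=-\bar a\bar u+\bar a\bar u(t-\delta)$, so for $t\ge0$
\[
\bar u(t)=e^{-\bar at}+\int_0^t\bar u(t-s)\,\bar ae^{-\bar a(s-\delta)}I_{\{s>\delta\}}ds .
\]
Induction over intervals of length $\delta$ gives $0<\bar u\le1$. If $a=0$, then $\bar u\equiv1$. Otherwise this is a renewal equation whose probability density has mean $\delta+1/\bar a$. By the key renewal theorem \cite[Chapter XI]{Fe}, $\bar u$ converges to the integral of $e^{-\bar at}$ divided by this mean, which is $(1+\bar a\delta)^{-1}$. The function $v$ is treated in the same way.

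Let $x_1$ be the first term on the right of \eqref{cx}. It is nonnegative and solves $x_1'=\rho_1x_1+ax_1(t-\delta)+\bb[(0,y,z)]+\eta_1$, with zero initial path. Put $r=e^{-\mu_1t}(x-x_1)^+$, extended by zero to $t<0$, and $\phi=e^{-2\mu_1t}(\bs[w]+\eta_2)^2$. On $\{r>0\}$, divide \eqref{S1} by $2x$ and use $x\ge x-x_1>0$. This gives
\[
(r^2)'\le-2\bar ar^2+2\bar ar\,r(t-\delta)+\phi\le-\bar ar^2+\bar ar(t-\delta)^2+\phi .
\]
Integrating from the left end of a component of $\{r>0\}$, we obtain for every $t$
\[
r(t)^2\le\int_0^te^{-\bar a(t-s)}\big(\bar ar(s-\delta)^2+\phi(s)\big)ds .
\]
The convolution $\bar u*\phi$ satisfies the corresponding equality. Induction over intervals of length $\delta$ gives $r^2\le\bar u*\phi\le\int_0^t\phi\,ds$, which is \eqref{cx}.

Let $y_1$ be the right side of \eqref{cy}, and now put $r=(y-y_1)^+$, extended by zero to $t>T$. Then $r(T)=0$, and \eqref{S2} gives $-r'\le\rho_2r+cr(t+\delta)$ on $\{r>0\}$. Backward induction over intervals of length $\delta$ gives $r=0$.
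\end{proof}

\noindent\textbf{Appendix F. Proof of Lemma \ref{l:det}.}

\begin{proof}
We first find $q'\in[0,q]$, $g'\in[0,g]$ and a nonzero nonnegative $x\in C[0,T]$ with
\[
x=q'Kx+g'x(T)\kappa(\cdot,T).
\]
By the Krein--Rutman theorem \cite{KR}, a positive compact operator on $C[0,T]$ with positive spectral radius has that radius as an eigenvalue, with a nonnegative eigenfunction. If $q\spr(K)\ge1$, take such an eigenfunction of $K$, with $q'=1/\spr(K)$ and $g'=0$. In the other case, take $x=(I-q'K)^{-1}\kappa(\cdot,T)$ and $g'=1/\Gamma_T(q')$.

Put $y(t)=q'\int_t^Tv(s-t)x(s)ds+g'v(T-t)x(T)$. By \eqref{fub}, the deterministic triple $(x,y,0)$ solves the scalar system with $\Xi=0$, zero initial path, $\sigma=0$ and
\begin{gather*}
b=\rho_1x+\sum_{j=1}^9k_jp_j,\qquad f=\rho_2y+\frac{q'}q(k_{16}p_{16}+k_{17}p_{17})+k_{18}p_{18}+k_{19}p_{19},\\
\Phi(x,\bar x)=\frac{g'}{g^2}\big(k_{30}^2x+k_{31}^2\bar x\big),
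\end{gather*}
where $\Phi=0$ if $g'=0$. This homogeneous system satisfies (H1)--(H2) and has infinitely many solutions. Lemma \ref{l:cont} provides a system with none.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ACD} A. Aman, H. Coulibaly and J. Djordjevi\'c, General fully coupled forward backward stochastic differential equations with delayed generator, arXiv:2111.13973.
\bibitem{AM} A. Aman and C. Manga, Asymptotic properties for fully coupled delayed forward-backward stochastic differential equations, arXiv:2606.19925.
\bibitem{An} F. Antonelli, Backward-forward stochastic differential equations, \emph{Ann. Appl. Probab.} 3 (1993).
\bibitem{DP} R. W. R. Darling and E. Pardoux, Backwards SDE with random terminal time and applications to semilinear elliptic PDE, \emph{Ann. Probab.} 25 (1997).
\bibitem{DI} \L. Delong and P. Imkeller, Backward stochastic differential equations with time delayed generators: results and counterexamples, \emph{Ann. Appl. Probab.} 20 (2010).
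\bibitem{Fe} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.
\bibitem{HHN} Y. Hu, J. Huang and T. Nie, Linear-quadratic-Gaussian mixed mean-field games with heterogeneous input constraints, \emph{SIAM J. Control Optim.} 56 (2018).
\bibitem{HP} Y. Hu and S. Peng, Solution of forward-backward stochastic differential equations, \emph{Probab. Theory Related Fields} 103 (1995).
\bibitem{Kac} M. Kac, Toeplitz matrices, translation kernels and a related problem in probability theory, \emph{Duke Math. J.} 21 (1954).
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\bibitem{KR} M. G. Krein and M. A. Rutman, Linear operators leaving invariant a cone in a Banach space, \emph{Uspekhi Mat. Nauk} 3 (1948).
\bibitem{LW} N. Li and S. Wang, A class of linear-quadratic-Gaussian (LQG) mean-field game (MFG) of stochastic delay systems, arXiv:1510.00498.
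\bibitem{MWZZ} J. Ma, Z. Wu, D. Zhang and J. Zhang, On well-posedness of forward-backward SDEs: a unified approach, \emph{Ann. Appl. Probab.} 25 (2015).
\bibitem{NWW} T. Nie, S. Wang and Z. Wu, Linear-quadratic delayed mean-field social optimization, arXiv:2301.06022.
\bibitem{PR} E. Pardoux and A. R\u{a}\c{s}canu, \emph{Stochastic Differential Equations, Backward SDEs, Partial Differential Equations}, Springer, 2014.
\bibitem{PT} E. Pardoux and S. Tang, Forward-backward stochastic differential equations and quasilinear parabolic PDEs, \emph{Probab. Theory Related Fields} 114 (1999).
\bibitem{PY} S. Peng and Z. Yang, Anticipated backward stochastic differential equations, \emph{Ann. Probab.} 37 (2009).
\bibitem{PoT} I. P\'olik and T. Terlaky, A survey of the S-lemma, \emph{SIAM Rev.} 49 (2007).
\bibitem{SS} P. Schmidt and F. Spitzer, The Toeplitz matrices of an arbitrary Laurent polynomial, \emph{Math. Scand.} 8 (1960).
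\bibitem{Sp} F. Spitzer, A combinatorial lemma and its application to probability theory, \emph{Trans. Amer. Math. Soc.} 82 (1956).
\bibitem{Wu} H. Wu, Extended MF-AFBSDDEswCN and stochastic optimal controls of linear system, arXiv:2609.19779.
\end{thebibliography}

\end{document}
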